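# Why Is Warm-up Linear? Deriving the Curvature–Loss Law of Pre-Norm Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent theories of learning-rate warm-up assume that curvature is bounded by an affine function of the loss. We derive this law from the architecture. We consider gradient descent on pre-norm transformers of any fixed depth with the next-token cross-entropy loss, in a limit of small initialization, large width, large vocabulary and diverse data. The law then holds as an asymptotic equality, with an explicit slope and an explicit intercept. A schedule keeps the product of step-size and sharpness asymptotically constant if and only if it is asymptotically linear. When the blocks also start small, we obtain the whole sharpness–loss curve. It turns from curvature reduction to progressive sharpening at a loss value that depends on neither the learning rate nor the initial scale of the embeddings and blocks. Linear warm-up passes this point in an order-optimal number $K$ of stable steps, while every non-increasing schedule, stable or not, needs $\Omega(K^{3/2})$ steps.

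## 1 Introduction

Transformer training usually opens with a *warm-up stage*, in which the learning rate (LR) grows linearly (Goyal et al., 2017; Vaswani et al., 2017). Alimisis, Islamov and Lucchi (2025) explain its benefit through *$(H_0,H_1)$-smoothness*,
$$\|\nabla^2 f(w)\|_2\le H_0+H_1(f(w)-f^*),$$
under which gradient descent (GD) can take longer steps as the loss falls.

Their experiments on language models suggest more than an inequality. Early in training, the measured curvature lies close to a line when plotted against the loss. It is higher for smaller initializations. It starts to rise again at the same loss value for the LRs and initializations they test. Their theory does not derive these observations, since its transformer result is an upper bound for one regularized attention layer. Nor does the inequality single out the linear shape used in practice. We therefore ask:

*Which part of a transformer produces the curvature–loss law, and which warm-up does it call for?*

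In the limit that we study, the answers are the final normalization and linear warm-up. Our contributions are the following.

1. We determine the limiting loss and Hessian norm along GD for pre-norm transformers of any depth, uniformly over bounded schedules (Theorem 1).
2. We derive the affine law and compute its slope and intercept (Theorem 2). For small blocks, we also locate the turn to progressive sharpening and find how long it takes to get there (Theorem 3).
3. We prove that linear warm-up is optimal among stable schedules up to a constant, and polynomially faster than non-increasing ones (Theorems 4 and 5). The upper and lower bounds concern the same network and data.
4. We prove that the curvature-adapted step-size is asymptotically a linear warm-up (Theorem 6).

## 2 Related Works

**Warm-up.** Loss-dependent smoothness was proposed as an explanation of warm-up by Alimisis et al. (2025) and Liu et al. (2025). It has since been applied to norm-constrained optimizers (Riabinin et al., 2026) and to acceleration (Lobanov, 2026). These convergence analyses take the condition as a hypothesis. The lower bounds for constant steps (Alimisis et al., 2025) and non-increasing steps (Liu et al., 2025) use constructed one-dimensional functions. Topollai and Choromanska (2026) study the duration of warm-up with a quadratic model. Xiong et al. (2020) and Kosson et al. (2024) connect warm-up to normalization and to the size of early updates.

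**Curvature dynamics.** Progressive sharpening was documented by Cohen et al. (2021). An earlier phase of curvature reduction has been analyzed in two-layer linear models (Kalra et al., 2023; Alimisis et al., 2025) and observed at scale (Kalra et al., 2026). Kalra and Barkeshli (2024) report that transformers with a final normalization begin by sharpening. The curve in Theorem 3 rises, falls and rises again.

**Normalization and collapse.** We build on several known ideas. Norm growth lowers the effective LR of scale-invariant weights (Arora et al., 2019), and normalization can reduce sharpness near minimizers (Lyu et al., 2022). The mean feature can dominate the curvature of a wide network (Karakida et al., 2019). Language models learn token frequencies first (Meister et al., 2023). Gopalani and Hu (2025) observe that hidden states become nearly parallel early in training and separate later, and Chen and Luo (2025) analyze condensation from small initialization. We are not aware of an earlier derivation of the affine law, or of linear warm-up, from these effects.

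## 3 The Curvature–Loss Law

A small calculation shows the mechanism. Suppose that the residual stream of a token is $b+\xi$, where $b$ is shared by all tokens and $\xi$ is a token-specific unit vector orthogonal to $b$. Suppose also that the head rewards the component of the normalized stream along a unit vector $v\perp\xi$. The loss is then
$$-\langle v,z(b)\rangle,\qquad z(b):=\frac{b}{\sqrt{1+\|b\|^2}} .$$
At $b=sv$ with $s$ large, the gap to the infimum is about $1/(2s^2)$ and the curvature is about $1/s^2$. So the curvature is twice the gap.

The gradient has size about $1/s^3$. A curvature-adapted step-size $\sigma s^2$ therefore adds about $2\sigma$ to $s^2$ at each iteration, and so the step-size itself grows linearly. We now show that deep transformers follow this calculation.

### 3.1 Model

**Data.** A random sequence $x_1,\dots,x_{T+1}$ takes values in $\{1,\dots,n\}$, inside a vocabulary of size $V\ge n$. Every position has the same law $\pi$. The position $i$ is uniform on $\{1,\dots,T\}$, the label is $y=x_{i+1}$, and $P$ is the matrix of the joint law of $(x_i,y)$. We measure diversity by
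$$\delta_A^2:=\frac{\|\pi\|_\infty}{\|\pi\|_2^2}\,\mathbb E\,\|\Pr(y=\cdot\mid i,x_{\le i})\|_2^2,\qquad \delta_B:=\frac{\|\pi\|_\infty}{\|\pi\|_2}.$$
A stationary random walk on a $D$-regular graph with $n$ vertices has $\delta_A=D^{-1/2}$ and $\delta_B=n^{-1/2}$. Independent tokens with $\pi_x\propto1/x$ have $\delta_A^2\le1/\log n$.

**Network.** With $\hat h:=h/\|h\|$, the network is
$$h_i^0=E_{x_i},\qquad h_i^l=h_i^{l-1}+B_l\,\phi_{l}(\hat h_1^{l-1},\dots,\hat h_i^{l-1})+c_l,\qquad \text{logits}=\mathsf g\,W\hat h_i^L .$$
Here $\mathsf g$ is a fixed multiplier, and $f$ denotes the expected cross-entropy. Normalizations may carry trainable gains initialized at one. Each of the $L$ blocks is of one of two types.

- An *MLP block* has $\phi_l=m^{-1/2}\varphi(A_l\hat h_i)$ with $A_l\in\mathbb R^{m\times d}$. The activation is smooth with polynomially bounded derivatives and $\varphi(0)=0$, as for GELU and SiLU.
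- An *attention block* is causal softmax attention with a $d\times d$ value matrix split among a fixed number of heads. The scores of a head are $\langle\hat h_i,Q_{ij}\hat h_j\rangle$, where $Q_{ij}$ is a smooth function of its query and key weights. This allows rotary embeddings.

**Initialization.** The rows of $E$ are $\mathcal N(0,\alpha^2I/d)$ and the rows of $\mathsf gW$ are $\mathcal N(0,\beta^2I/d)$, all independent. Biases start at zero. For the blocks we consider two regimes.

*Regime A (standard inner weights).* The output projections $B_l$ start at zero, as in Zhang et al. (2019). The $A_l$ have independent standard Gaussian entries, the value matrices are orthogonal, and $\|Q_{ij}\|_2$ is bounded by a constant.

Let $R_l(\zeta)=1+\zeta$ for an attention block. For an MLP block let $R_l(\zeta)=1+\mathbb E\,\varphi(Z)\varphi(Z')$, where $Z,Z'$ are standard Gaussians with correlation $\zeta$. The Hermite expansion gives $R_l(\zeta)=\sum_jR_{lj}\zeta^j$ with $R_{lj}\ge0$ (Daniely et al., 2016). The coefficients decay faster than every power of $j$, since all derivatives of $\varphi$ are square-integrable under the Gaussian measure. Set
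$$\kappa:=R_1(0)+\sum_{l\ge2}R_l(1),\qquad \mathsf g:=1+\beta\sqrt{\kappa\mu}/\alpha .$$
The parameter $\mu\in[0,1]$ is the speed of the head relative to the blocks.

*Regime B (small blocks).* Every matrix in every block is $\alpha$ times an arbitrary matrix that does not depend on $\alpha$. This includes Gaussian initialization with or without depth scaling. Set
$$\kappa:=L,\qquad \mathsf g:=1,\qquad\mu:=0,\qquad \epsilon:=\frac{\|P\|_F}{\sqrt L\,\|\pi\|_2}.$$
The parameter $\epsilon$ compares the bigram signal with the unigram signal. For the random walk above, $\epsilon=(LD)^{-1/2}$.

**Training.** All parameters are trained by GD with a common LR:
$$w_{k+1}=w_k-\frac{\alpha^2}{a\kappa}\,\eta_k\nabla f(w_k),\qquad a:=\beta\|\pi\|_2 .$$
We call $(\eta_k)$, with $\eta_k\ge0$, the *schedule*, and we write $t_k:=\sum_{j<k}\eta_j$. The reference loss level is
$$f^\dagger:=\log V-a .$$

### 3.2 The Limit Dynamics

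Fix a unit vector $v\in\mathbb R^d$. In regime A, let $\Phi_l(z):=(\sqrt{R_{lj}}\,z^{\otimes j})_{j\ge0}$. The parameters of the limit are Hilbert–Schmidt maps $U_l=(U_{lj})_j$ into $\mathbb R^d$ and a vector $U_{\rm head}$, and its loss is
$$G(U):=-\big\langle v+\sqrt{\kappa\mu}\,U_{\rm head},\,z(b_L)\big\rangle,\qquad b_l=b_{l-1}+U_l\Phi_l(z(b_{l-1})),\quad b_0=0 .$$
In regime B the parameters are vectors $U_l$ and a scalar $U_{\rm emb}$, and
$$G(U):=-\frac{\langle v,b\rangle+\sqrt L\,\epsilon\,U_{\rm emb}}{\sqrt{1+\|b\|^2}},\qquad b=U_1+\dots+U_L .$$
In both regimes, let $U(k)$ be the iterates of GD on $G$ from zero with step-sizes $\eta_k/\kappa$. Define the *progress* and the *normalized sharpness*
$$p_k:=-G(U(k)),\qquad \lambda_k:=\|\nabla^2G(U(k))\|_2/\kappa .$$

**Theorem 1.** *Fix $L$, $T$, $\varphi$, $\mu$, the number of heads and the bound on the scores. For all $K$, $\eta_{\max}$ and $\rho>0$ there is $\delta_0>0$ with the following property. Suppose $\delta_A\le\delta_0$ in regime A, or $\delta_B\le\delta_0$ in regime B, and let $\beta>0$. Take $d$ large enough, then $V$ and $m$ large enough, then $\alpha$ small enough. With probability at least $1-\rho$, simultaneously for all schedules in $[0,\eta_{\max}]^K$ and all $k\le K$,*
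$$\Big|\frac{f(w_k)-f^\dagger}{a}-(1-p_k)\Big|\le\rho,\qquad \Big|\frac{\alpha^2}{a\kappa}\|\nabla^2f(w_k)\|_2-\lambda_k\Big|\le\rho .$$

The proof is in Appendix A. The Hessian is taken with respect to all parameters. Our remaining theorems concern $(p_k,\lambda_k)$, and Theorem 1 transfers them to the network over any finite horizon. In these theorems, $c,C>0$ depend only on $R_1,\dots,R_L$ in regime A and are absolute in regime B.

### 3.3 Derivation of $(H_0,H_1)$-Smoothness

**Theorem 2.** *In regime A, for every schedule and every $k$ with $p_k\le2$,*
$$\big|\lambda_k-2(1-p_k)_+\big|\le C\big((1-p_k)_+^2+\mu^{1/3}\big).$$

The proof is in Appendix B. Write $\Delta_k=(f(w_k)-f^\dagger)_+$. Up to the error in Theorem 1, the statement reads
$$\|\nabla^2f(w_k)\|_2=H_1\Delta_k\big(1+O(\Delta_k/a)\big)+O(H_0),\qquad H_1=\frac{2\kappa}{\alpha^2},\quad H_0=\mu^{1/3}aH_1 .$$
This has three consequences.

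1. The linear dependence on the loss is exact to leading order. The depth and the block types enter the slope only through $\kappa$.
2. The gap is measured from $f^\dagger$, rather than from the global minimum. In the limit, $f^\dagger$ is the best loss that the initial head can reach with a representation that ignores the input.
3. A smaller scale $\alpha$ makes the line steeper and leaves $f^\dagger$ unchanged. The schedule changes neither.

### 3.4 The Turn to Progressive Sharpening

In regime B the limit also learns bigrams, and we can follow the curve past $f^\dagger$.

**Definition 1.** Step $k$ is *stable* if $\eta_k\max\{\lambda_k,1-p_k\}\le1/2$.

The term $1-p_k$ is needed because $\lambda_0$ can vanish, which would leave the first step unrestricted. Define
$$\Lambda(p):=\begin{cases}p(1-p^2)\max\{1,\,3(1-p^2)\},&0\le p\le1,\\ p-1/p,&p\ge1.\end{cases}$$

**Theorem 3.** *In regime B with $0<\epsilon\le1/10$, suppose that all steps are stable. Then $p_k$ is non-decreasing and*
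$$|\lambda_k-\Lambda(p_k)|\le C\epsilon\qquad\text{for all }k .$$
*If $t_k\to\infty$, there is an index $k_*$ such that $\|b\|$ is non-decreasing up to $k_*$ and non-increasing afterwards. It satisfies $|p_{k_*}-1|\le C\epsilon$ and $c\epsilon^{-2}\le t_{k_*}\le C\epsilon^{-2}$.*

The proof is in Appendix C. Near $p=1$ we have $\Lambda(p)\approx2|1-p|$, so the curve has the V shape
$$\|\nabla^2f\|_2\approx H_1\,|f-f^\dagger| .$$
After an initial rise, curvature falls as the shared vector $b$ swamps the token embeddings. It grows again when $b$ shrinks to expose what the embeddings have learned. The vertex does not depend on the schedule or on the initial scale of the embeddings and blocks. This is the invariance that Alimisis et al. (2025) found experimentally.

## 4 Theoretical Analysis of Warm-up

### 4.1 Notation and Assumptions

We compare schedules by the number of steps they need to get below $f^\dagger$.

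- In regime A we assume $0<\mu\le1$, and $K_\star$ is the first $k$ with $p_k\ge2$. This corresponds to the loss $f^\dagger-a$.
- In regime B we assume $0<\epsilon\le1/10$, and $K_\star$ is the first $k$ with $p_k\ge1+\epsilon$. This corresponds to the loss $f^\dagger-\epsilon a$, just past the vertex.

A schedule is *stable* if all steps $k<K_\star$ are stable. The proofs for this section are in Appendices B and C.

### 4.2 Lower Bounds

**Theorem 4.**

1. *Every stable schedule has $K_\star\ge c\mu^{-1/2}$ in regime A and $K_\star\ge c\epsilon^{-1}$ in regime B.*
2. *Every stable non-increasing schedule has $K_\star\ge2\mu^{-1}$ in regime A and $K_\star\ge c\epsilon^{-2}$ in regime B.*
3. *In regime B, every non-increasing schedule, stable or not, has $K_\star>(14\epsilon)^{-3/2}$.*

The third bound does not come from divergence. A large first step makes $b$ very long. The normalization then damps every later update to the embeddings, and a non-increasing schedule cannot compensate.

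### 4.3 Convergence of GD with Linear Warm-up

**Theorem 5.** *There is a constant $\gamma>0$, independent of $\mu$ and $\epsilon$, such that the schedule $\eta_k=\gamma(k+1)$ is stable. It has $K_\star\le C\mu^{-1/2}$ in regime A and $K_\star\le C\epsilon^{-1}$ in regime B.*

By Theorem 4, no stable schedule beats linear warm-up by more than a constant factor. This includes schedules that observe the loss or the curvature. The last theorem explains why: adapting to the curvature produces a linear schedule.

**Theorem 6.** *Consider regime A with $\mu=0$, and let $\sigma\in(0,\infty)$. Then*
$$\eta_k\lambda_k\to\sigma\quad\Longleftrightarrow\quad \eta_k/k\to2\sigma^2 .$$
*Both statements hold for the loss-driven schedule $\eta_k=\sigma/(2(1-p_k))$. For $\eta_k=\gamma(k+1)^\nu$ with $\gamma>0$ and $\nu\ge0$, the product $\eta_k\lambda_k$ tends to $0$ if $\nu<1$ and to $\infty$ if $\nu>1$.*

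In the original units, the loss-driven LR is $\sigma/(H_1(f-f^\dagger))$. This is the rule of Alimisis et al. (2025) with $H_0=0$ and with $f^\dagger$ in place of $f^*$. The stability threshold $\eta_k\lambda_k=2$ corresponds to the slope $8$.

## 5 Conclusion, Limitations, and Future Work

We traced the affine curvature–loss law to the action of the final normalization on a growing shared component of the residual stream. The same mechanism fixes the loss at which curvature reduction ends and makes linear warm-up optimal.

The results hold in an iterated limit and cover only early, full-batch training. Most of the vocabulary is unused, and the inner weights of the blocks barely move. In regime B the blocks act only through their biases, and only there do we prove progressive sharpening and the bound against unstable schedules. In Theorem 1, $\eta_{\max}$ is arbitrary but is fixed before $\alpha$, so larger LRs are not covered. We analyze the Hessian norm, whereas Alimisis et al. (2025) plot a stochastic proxy, and we report no experiments. Natural next steps are finite-size error bounds, the saturation of the softmax as the head learns, and Adam.

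# Appendix

## A Proof of Theorem 1

In this appendix, constants may depend on $K$, $\eta_{\max}$ and the quantities fixed in Theorem 1. They do not depend on $d$ or on the data unless we say so.

**Lemma A.1.** *Suppose that the first three derivatives of $F_1$ are bounded within a fixed distance of its first $K$ GD iterates, for all step-sizes in $[0,\eta_{\max}]$. Suppose that $F_2-F_1$ has $C^2$ norm at most $\rho$ there, with $\rho$ small. Then GD on $F_1$ and on $F_2$ from the same point gives iterates, values and Hessian norms that differ by $O(\rho)$.*

*Proof.* While the iterates stay in this neighborhood, their distance satisfies $d_{k+1}\le(1+C\eta_{\max})d_k+\eta_{\max}\rho$ with $d_0=0$. Hence $d_k=O(\rho)$, and they never leave it. The value and the Hessian of $F_1$ are Lipschitz there. ∎

### A.1 An idealized network

Let $\xi_1,\dots,\xi_n,\omega_1,\dots,\omega_n\in\mathbb R^d$ be orthonormal, and put $v=\sum_y\pi_y\omega_y/\|\pi\|_2$. The idealized network has parameters $U=(U^E,U^W,U_1,\dots,U_L)$ and starts from $h_i^0=\xi_{x_i}+U^E_{x_i}$.

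In regime B, block $l$ adds the vector $U_l$. In regime A, an MLP block adds $U_l\Phi_l(\hat h_i)$ and an attention block adds
$$U_{l0}+U_{l1}\sum_{o}\Pi_o\sum_{j\le i}\mathsf a^o_{ij}\,\hat h_j .$$
Here $\mathsf a^o_{ij}$ are the softmax weights of head $o$, computed with the initial score matrices. The matrix $\Pi_o$ projects onto the rows of the value matrix that belong to this head, so $\sum_o\Pi_o=I$. The loss is
$$F(U):=-\frac1{\|\pi\|_2}\,\mathbb E\big\langle\omega_y+\sqrt{\kappa\mu}\,U^W_y,\ \hat h_i^L\big\rangle .$$
We view $G$ as a function of $U$ through
$$U_{\rm head}=\frac{\sum_y\pi_yU_y^W}{\|\pi\|_2},\qquad U_{\rm emb}=\frac{\sum_{x,y}P_{xy}\langle\omega_y,U^E_x\rangle}{\|P\|_F}.$$
These are orthonormal coordinates, so $p_k$ and $\lambda_k$ are unchanged.

**Lemma A.2.** *Within a fixed distance of the iterates $U(k)$, $k\le K$, all streams have norm at least $1/2$. On this neighborhood, $\|F-G\|_{C^2}$ is $O(\delta_A)$ in regime A and $O(\delta_B)$ in regime B.*

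*Proof.* The maps $z$ and $\Phi_l$, the latter on the unit ball, have three derivatives bounded independently of $d$. So does $G$ on bounded sets, and hence $\|U(k)\|\le C$.

At $U(k)$ every block outputs a multiple of $v$, and each $U^E_x$ lies in the span of the $\omega_y$. The explicit iterates are given at the start of Appendices B and C. Therefore $\langle\xi_{x_i},h_i^l\rangle=1$. As long as all streams have norm at least $1/2$, their first three derivatives in $U$ are bounded, by induction on $l$. The first claim follows.

Now fix a point of the neighborhood and a unit direction, and differentiate along that direction. Call a random quantity *bounded* if it and its first two derivatives are $O(1)$ surely. Call it *small* if they also have mean square $O(\|\pi\|_\infty)$. A bounded quantity times a small one is small. By Cauchy–Schwarz, the expectation of a product of two small quantities is $O(\|\pi\|_\infty)$, together with its first two derivatives. For a deterministic linear map $M$ and any position $j$, orthonormality gives
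$$\mathbb E\|M\xi_{x_j}\|^2\le\|\pi\|_\infty\|M\|_F^2,\qquad \mathbb E\|M\omega_y\|^2\le\|\pi\|_\infty\|M\|_F^2. \tag{1}$$

We show by induction that
$$h_i^l=b_l+\xi_{x_i}+e_i^l\qquad\text{with $e_i^l$ small}, \tag{2}$$
where $b_l=U_1+\dots+U_l$ in regime B. The base case holds because $\mathbb E\|U^E_{x_i}\|^2\le\|\pi\|_\infty\|U^E\|_F^2$. In regime B we have $e^l_i=e^0_i$, so (2) holds for all $l$.

Assume (2) at some layer, drop the indices, and put $r=\sqrt{1+\|b\|^2}$. Then
$$\|h\|^2-r^2=2\langle b,\xi\rangle+2\langle b+\xi,e\rangle+\|e\|^2$$
is small by (1). Hence so is
$$Z:=\frac1{\|h\|}-\frac1r=-\frac{\|h\|^2-r^2}{\|h\|\,r\,(\|h\|+r)} .$$
It follows that
$$\hat h=z(b)+\xi/r+S,\qquad\text{where } S:=e/r+Zh\ \text{ is small}. \tag{3}$$
To continue the induction in regime A, we must show that the output of the next block minus $U_l\Phi_l(z)$ is small.

For attention, the weights of each head sum to one. The difference is therefore $\sum_{o,j}\mathsf a^o_{ij}U_{l1}\Pi_o(\xi_{x_j}/r+S_j)$. The weights are bounded, so this is small by (1).

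For an MLP, the difference telescopes to
$$\sum_{j\ge1}\sqrt{R_{lj}}\sum_{o=1}^jU_{lj}\big[\hat h^{\otimes(o-1)}\otimes(\xi/r+S)\otimes z^{\otimes(j-o)}\big].$$
The vectors $\hat h$ and $z$ have norm at most one. The part of a term that contains $S$ is thus at most $\|U_{lj}\|_F\|S\|$. The part that contains $\xi$ is at most the Frobenius norm of the contraction of $U_{lj}$ with $\xi$ in slot $o$. By (1), both parts have root mean square $O(\|\pi\|_\infty^{1/2}\|U_{lj}\|_F)$.

Taking up to two derivatives turns each term into $O(j^2)$ terms of the same kind, some with the direction $\dot U_{lj}$ in place of $U_{lj}$. By Cauchy–Schwarz,
$$\sum_jj^3\sqrt{R_{lj}}\,\big(\|U_{lj}\|_F+\|\dot U_{lj}\|_F\big)\le C .$$
This proves (2), and hence (3), for all layers.

*Regime A.* Insert (3) into $F$. The term $z(b_L)$ gives exactly $G$. For the term $\xi/r$, we have $\langle\omega_y,\xi_{x_i}\rangle=0$ and
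$$|\mathbb E\langle U_y^W,\xi_{x_i}\rangle|\le\|P\|_F\|U^W\|_F\le\delta_A\|\pi\|_2\|U^W\|_F .$$
The last step uses $\|P\|_F^2=\sum_x\pi_x^2\|\Pr(y=\cdot\mid x_i=x)\|_2^2$ and Jensen's inequality.

The term $S$ is a function of $(i,x_{\le i})$. Given these variables, the mean of $\omega_y+\sqrt{\kappa\mu}\,U_y^W$ has norm $O(\|\Pr(y=\cdot\mid i,x_{\le i})\|_2)$. By Cauchy–Schwarz, $S$ contributes $O(\delta_A)$ to $F$. The same estimates apply to the first two derivatives.

*Regime B.* Write $\hat h=h/r+Zh$. The term $h/r$ gives exactly $G$. The quantity $\langle\omega_y,h\rangle=\langle\omega_y,b\rangle+\langle\omega_y,e\rangle$ is small by (1), and so is $Z$. The remainder is therefore $O(\|\pi\|_\infty/\|\pi\|_2)$ in $C^2$. ∎

### A.2 From the transformer to the idealized network

Put $F_\alpha(U):=(f(w_0+\alpha U)-\log V)/a$. Training is GD on $F_\alpha$ from zero with step-sizes $\eta_k/\kappa$, and $\nabla^2F_\alpha=\alpha^2\nabla^2f/a$. We pass from $F_\alpha$ to $F$ in four steps. Each is valid on bounded sets where the streams stay away from zero, with constants that may depend on everything held fixed in that step.

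*Step 1: $\alpha\to0$.* Dividing $E$, all $B_l$ and all $c_l$ by $\alpha$ divides every stream by $\alpha$ and leaves $f$ unchanged. After this division, $F_\alpha(U)$ is jointly smooth in $(\alpha,U)$ up to $\alpha=0$. Thus $F_\alpha\to F_0$ in $C^2$.

In $F_0$ the gains and inner weights are constant, and the effective head is its initial value plus $\beta\sqrt{\kappa\mu}\,U^W$. In regime B the inner weights are zero, so $\phi_l\equiv0$. In regime A, multiplying the output projection of an attention block by its orthogonal value matrix is an isometry, and it puts the block in the idealized form.

*Step 2: $V\to\infty$.* Write $\tilde W$ for the effective head. The cross-entropy minus $\log V$ is
$$\log\Big(\frac1V\sum_{j\le V}e^{\langle\tilde W_j,\hat h\rangle}\Big)-\langle\tilde W_y,\hat h\rangle .$$
At $U^W=0$, the uniform law of large numbers shows that the average converges in $C^2$ on the sphere to the constant $e^{\beta^2/(2d)}$. For bounded $\|U^W\|_F$, Cauchy–Schwarz shows that the average and its first two derivatives in $(U^W,\hat h)$ change by $O(V^{-1/2})$. Only the linear term remains, apart from a constant that vanishes as $d\to\infty$.

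*Step 3: $m\to\infty$ (regime A).* An MLP block enters the loss only through the function $\hat h\mapsto c_l+B_l\phi_l(\hat h)$. Regard this function as an element of a Sobolev space on the sphere that embeds in $C^4$. The loss is then $\mathcal F\circ\mathcal T_m$, where $\mathcal F$ is $C^3$ and independent of $m$, and $\mathcal T_m$ is linear and acts as the identity on the other parameters.

Put $\Sigma_m=\mathcal T_m\mathcal T_m^*$. A GD step moves $\mathcal T_mU$ by a multiple of $\Sigma_m\nabla\mathcal F$, and the Hessian norm equals $\|\Sigma_m^{1/2}\nabla^2\mathcal F\,\Sigma_m^{1/2}\|$. We may therefore replace $\mathcal T_m$ by $\Sigma_m^{1/2}$.

On each MLP block, $\Sigma_m$ is the bias term plus an average of $m$ i.i.d. operators with integrable trace norm. It converges in norm to the operator $\Sigma$ with kernel $R_l(\langle\hat h,\hat h'\rangle)I$. The idealized block has the same operator, because $\langle\Phi_l(\hat h),\Phi_l(\hat h')\rangle=R_l(\langle\hat h,\hat h'\rangle)$. Hence $\mathcal F\circ\Sigma_m^{1/2}\to\mathcal F\circ\Sigma^{1/2}$ in $C^2$, and the limit has the losses and Hessian norms of the network with idealized blocks.

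*Step 4: $d\to\infty$.* With probability tending to one, the $2n$ rescaled Gaussian rows that belong to used tokens are within $o(1)$ of an orthonormal family. The first three derivatives of the streams are bounded independently of $d$. Replacing the rows by that family therefore changes the loss by $o(1)$ in $C^2$, and the result is $F$.

Finally, apply Lemma A.1 to $G$ and $F$, using Lemma A.2, and then to Steps 4, 3, 2 and 1 in this order. Each application keeps the streams along the iterates away from zero, which justifies the next. Choosing each error and each failure probability below $\rho/5$ proves Theorem 1. ∎

## B Proofs for Regime A

A prime denotes the value after one step. By induction on $k$, the iterates have the form
$$v+\sqrt{\kappa\mu}\,U_{\rm head}=qv,\qquad U_l\Phi_l(z)=\psi_l(\langle v,z\rangle)\,v,\qquad b_l=s_lv,$$
where $q\ge1$ and each $\psi_l$ is a power series with non-negative coefficients. To see this, put $r_l=\sqrt{1+s_l^2}$ and $z_l=s_l/r_l$, and write $s=s_L$ and $r=r_L$. At such a point,
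$$\frac{\partial b_L}{\partial b_l}=I+(J_l-1)vv^\top,\qquad J_l:=\prod_{j>l}\Big(1+r_{j-1}^{-3}\,\frac{d\psi_j}{d\zeta}(z_{j-1})\Big)\ge1,$$
and the gradient of $\langle v,z(b)\rangle$ at $sv$ is $v/r^3$. Define $\tau_0=0$ and $\tau'=\tau+\eta q/r^3$. One GD step is then
$$U_l'=U_l+\frac{\tau'-\tau}{\kappa}\,J_l\;v\otimes\Phi_l(z_{l-1}v),\qquad q'=q+\eta\mu\,\frac sr . \tag{4}$$
This preserves the form. Also $p=qs/r$.

**Lemma B.1.** *For every schedule and at every step:*

1. *$c(1+\tau)\le r_l\le C(1+\tau)$ and $J_l=1+O(r^{-2})$ for all $l\ge1$.*
2. *$t\le Cr^4$ and $q-1\le\mu t$. If $p\le2$, then $q\le C$.*
3. *$\lambda=q\,(r^{-2}+O(r^{-4}))+O(\sqrt\mu/r)$, and $\lambda\ge p/(\kappa r^2)$.*

*Proof.* (1) By (4), $s_l\ge s_1\ge R_1(0)\tau/\kappa$. We use downward induction on $l$, starting from $J_L=1$. Suppose that $J_j\le C$ at all times for all $j>l$. Then (4) gives $\|U_j\|\le C\tau$ for these $j$, and so $J_l=1+O(\tau/(1+\tau)^3)$. Hence $\|U_l\|\le C\tau$ and $s_l\le C\tau$ for all $l$.

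(2) The sequence $\tau$ is non-decreasing and $q\ge1$, so $\tau\ge ct/(1+\tau)^3$. This gives $t\le Cr^4$. The bound on $q-1$ follows from (4). If $p\le2$ and $s\ge1$, then $q\le2\sqrt2$. If $s<1$, then $q\le1+C\mu$.

(3) We have $\|Dz(b_l)\|\le1/r_l$ and $\|D^2z(b_l)\|\le C/r_l^2$. Also $\|U_l\|\le Cr$ and $b_0\equiv0$. Differentiating the recursion for $b_l$ in $(U_1,\dots,U_L)$ and using part 1 gives $\|Db_L\|\le C$ and $\|D^2b_L\|\le C/r$. Since $z_0=0$ and $1-z_l^2=r_l^{-2}$,
$$\Theta:=Db_L\,Db_L^*=\sum_lR_l(z_{l-1}^2)\big(I+(J_l^2-1)vv^\top\big)=\kappa I+O(r^{-2}).$$

Let $\mathsf H$ be the Hessian of $-\langle v,z(b)\rangle$ at $sv$. Its eigenvalues are $s/r^3$ on $v^\perp$ and $3s/r^5$ along $v$, so $\|\mathsf H\|=r^{-2}+O(r^{-4})$. The Hessian of $G$ in $(U_1,\dots,U_L)$ is
$$q\,\big(Db_L^*\,\mathsf H\,Db_L-r^{-3}\langle v,D^2b_L\rangle\big).$$
The first term in the bracket has norm $\|\Theta^{1/2}\mathsf H\Theta^{1/2}\|=\kappa r^{-2}+O(r^{-4})$. The second is $O(r^{-4})$. The mixed derivatives with $U_{\rm head}$ are $O(\sqrt\mu/r)$, and $G$ is affine in $U_{\rm head}$. This proves the expansion.

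For the lower bound, move $U_{L0}$ in a unit direction orthogonal to $v$. The second derivative is $qR_L(0)s/r^3\ge p/r^2$. ∎

**Proof of Theorem 2.** Put $g=1-s/r=1/(r(r+s))$. Then $r^{-2}/2\le g\le r^{-2}$ and $2g=r^{-2}+O(r^{-4})$.

Suppose that $\mu r^6\le1$. By Lemma B.1, $q-1\le C\mu r^4\le C\mu^{1/3}$. Hence $(1-p)_+=g+O(\mu^{1/3})$ and $\lambda=2g+O(g^2+\mu^{1/3})$, which gives the claim.

Otherwise $r^{-2}<\mu^{1/3}$. Since $q\le C$, both $\lambda$ and $(1-p)_+\le g$ are $O(\mu^{1/3})$. ∎

**Proof of Theorem 4 in regime A.** Reaching $p\ge2$ requires $q\ge2$, so $t_{K_\star}\ge1/\mu$. A stable non-increasing schedule has $\eta_k\le\eta_0\le1/2$, which proves item 2.

By Lemma B.1(3), $\max\{\lambda,1-p\}\ge1/(2\kappa r^2)$. A stable step before $K_\star$ thus has $\eta\le\kappa r^2$ and $\tau'-\tau\le C/r$. It increases $(1+\tau)^2$ by at most $C$. Hence $\eta_k\le C(k+1)$ and $t_{K_\star}\le CK_\star^2$, which proves item 1. ∎

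**Proof of Theorem 5 in regime A.** Let $\gamma\le1$. The constants below do not depend on $\gamma$. Linear warm-up satisfies
$$t_k=\gamma k(k+1)/2,\qquad \eta_k^2\le\gamma^2+4\gamma t_k. \tag{5}$$
Since $t\le Cr^4$, we have $s\ge1$ whenever $t$ exceeds some constant $C_0$. By (5), the first value of $t$ above $C_0$ is at most $C$. Therefore (4) gives $q\ge\mu(t_k-C)/\sqrt2$ at step $k$. For $k<K_\star$ we have $q\le C$, and so $t_k\le C/\mu$. This yields $K_\star\le C(\gamma\mu)^{-1/2}$.

For these $k$, (5) gives both $\eta_k\le C\sqrt\gamma\,r^2$ and $\eta_k\sqrt\mu\le C\sqrt\gamma$. Lemma B.1(3) and $1-p\le r^{-2}$ now give $\eta_k\max\{\lambda_k,1-p_k\}\le C\sqrt\gamma$. This is at most $1/2$ for a small constant $\gamma$. ∎

**Proof of Theorem 6.** Here $q=1$. Suppose that $t_k\to\infty$. Then $\tau_k\to\infty$ by Lemma B.1. With time shown in parentheses, (4) gives
$$s(k)=\frac1\kappa\sum_{j<k}(\tau_{j+1}-\tau_j)\sum_lJ_l(j)\,R_l\big(z_{l-1}(j)\,z_{l-1}(k)\big).$$
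The inner sum is bounded and tends to $\kappa$ as $j,k\to\infty$. Hence $s(k)\sim\tau_k$, and
$$\lambda_k\sim\tau_k^{-2}\sim2(1-p_k),\qquad \tau_{k+1}-\tau_k=(1+o(1))\,\eta_k\tau_k^{-3}. \tag{6}$$

Let $\eta_k\sim\gamma k^\nu$ with $\nu\ge0$. Then $\eta_k=o(t_k)=o(\tau_k^4)$, so $\tau_{k+1}/\tau_k\to1$ and $\tau_{k+1}^4-\tau_k^4\sim4\eta_k$. Therefore $\tau_k^4\sim4t_k$ and
$$\eta_k\lambda_k\sim\frac{\eta_k}{2\sqrt{t_k}}\sim\frac{\sqrt{\gamma(\nu+1)}}2\,k^{(\nu-1)/2}.$$
This proves the implication from right to left and the claim about powers.

Conversely, let $\eta_k\lambda_k\to\sigma$. Since $\lambda_k\le C$, we have $t_k\to\infty$. By (6), $\eta_k\sim\sigma\tau_k^2$ and $\tau_{k+1}^2-\tau_k^2\to2\sigma$. Thus $\eta_k\sim2\sigma^2k$.

The loss-driven schedule has $\eta_k\ge\sigma/2$. So $t_k\to\infty$, and (6) gives $\eta_k\lambda_k\to\sigma$. ∎

## C Proofs for Regime B

The gradient in each $U_l$ is parallel to $v$ whenever $b$ is, so the iterates have $b=sv$. Put
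$$r=\sqrt{1+s^2},\qquad u=\sqrt L\,\epsilon\,U_{\rm emb},\qquad \theta=\eta/r^2,\qquad D=1-us .$$
Subscripts now denote time. Then $p=(s+u)/r$, and GD from $s_0=u_0=0$ reads
$$s'=s+\frac{\theta D}r=s\Big(1-\frac{\theta u}r\Big)+\frac{\theta}{r},\qquad u'=u+\theta\epsilon^2r,\qquad D'=D\Big(1-\frac{\theta u}r\Big)-\theta\epsilon^2rs' . \tag{7}$$
Apart from zero eigenvalues, $\nabla^2G/\kappa$ consists of the eigenvalue $p/r^2$, in directions orthogonal to $v$, and the block
$$\begin{pmatrix}u/r^3+3sD/r^5&\epsilon s/r^3\\ \epsilon s/r^3&0\end{pmatrix}. \tag{8}$$

### C.1 Stable schedules

Let $k_1$ be the first index with $D<1/2$, and let $k_*\ge k_1$ be the first with $D\le0$. Either may be infinite. If only an initial segment of the schedule is stable, we apply the next lemma to that segment followed by zeros.

**Lemma C.1.** *Suppose that all steps are stable.*

1. *We have $s'\ge s/2\ge0$, $r'^2\le r^2+3$ and $r'^4\le r^4+15\eta$. The sequence $s_k$ is non-decreasing up to $k_*$ and non-increasing afterwards. The sequence $p_k$ is non-decreasing.*
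2. *At all times, $r^2\le C/\epsilon$, $us\le C$ and $t\le C\epsilon^{-5/2}u$.*
3. *For $k\le k_1$, $u\le2\epsilon^2r^2s$ and $t\le2r^4$. For $k_1\le k\le k_*$, $r^2\ge1/(2\epsilon)$ and $u\le C\sqrt\epsilon$.*
4. *For $k\ge k_*$, $0\le u-1/s\le C\epsilon s$.*

*Proof.* (1) Assume $s\ge0$. Since $\lambda\ge p/r^2$, stability gives $\theta u/r\le\theta p\le1/2$. It also gives $\theta\le1$, because either $p\ge1/2$ or $1-p\ge1/2$. By (7), $s/2\le s'\le s+\theta/r$. Hence $r'^2\le r^2+3\theta$, which implies both bounds on $r'$.

By (7), $D$ stays non-positive once it is non-positive. This gives the behavior of $s$. For fixed $u$ we have $\partial p/\partial s=D/r^3$, and $1-us'=D(1-\theta u/r)$ has the sign of $D$. So updating $s$ does not decrease $p$, and neither does then updating $u$.

(2) For $k<k_*$ we have $0<D\le1$ and $s'^2\le2r^2$. Thus
$$u'-u\ge\epsilon^2r^2(s'-s)\ge\epsilon^2(s'^3-s^3)/6 .$$
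Summing gives $\epsilon^2s^4/6\le us<1$ for $k<k_*$. With part 1, this proves $r^2\le C/\epsilon$ at all times. The bound on $t$ follows from $u_k=\epsilon^2\sum_{j<k}\eta_j/r_j$.

If $D>0$, then (7) gives $-D'\le\epsilon^2rs'\le C$. If $D\le0$, put $\chi=\theta/(rs)$, so that $\chi\le\theta u/r\le1/2$. Then
$$-D'\le(1-\chi)(-D)+\chi\epsilon^2r^2s^2\le\max\{-D,C\}.$$
Hence $us\le C$ at all times.

(3) Each step before $k_1$ has $s'-s\ge\eta/(2r^3)$ and $u'-u\le2\epsilon^2r^2(s'-s)$. Summing these, with $r$ non-decreasing, proves the first claim. At $k_1$ we get $1/2<us\le2\epsilon^2r^4$, so $r^2\ge1/(2\epsilon)$. This persists up to $k_*$, and then $u\le C/s\le C\sqrt\epsilon$.

(4) Put $g=u-1/s\ge0$, so that $D=-gs$. By (7), $1/s'-1/s=\theta g/(rs')\ge\chi g$. Using also $1/u\le s$, we obtain
$$g'\le(1-\chi)g+\chi\epsilon^2r^2s,\qquad u'\le u\,(1+\chi\epsilon^2r^2s^2).$$
If $\epsilon^2r^2s^2\le1/2$, we multiply these inequalities and use part 2 to get
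$$g'u'\le(1-\chi/2)\,gu+C\chi\epsilon .$$
Otherwise $s'^2\ge s^2/4\ge c/\epsilon$, and so $g'u'\le u'^2\le C\epsilon$. At $k_*$ we have $gu\le u^2\le C\epsilon$. By induction, $gu\le C\epsilon$ for all $k\ge k_*$. Therefore $g\le C\epsilon/u\le C\epsilon s$. ∎

**Proof of Theorem 3.** Put $u^\circ=0$ for $k\le k_*$ and $u^\circ=1/s$ for $k>k_*$. Lemma C.1 gives $|u-u^\circ|\le C\epsilon r$. Replace $u$ by $u^\circ$ and drop the off-diagonal entries of (8). This changes $p$ and $\lambda$ by $O(\epsilon)$, to values that we call $p^\circ$ and $\lambda^\circ$.

- If $u^\circ=0$, then $p^\circ=s/r$ and $\lambda^\circ=\max\{s/r^3,\,3s/r^5\}$.
- If $u^\circ=1/s$, then $p^\circ=r/s$ and $\lambda^\circ=1/(rs)$.

In both cases $\lambda^\circ=\Lambda(p^\circ)$. The function $\Lambda$ is Lipschitz on $[0,\infty)$, which proves the main claim.

For $k\le k_*$, parts 2 and 3 of the lemma give $u\le C\sqrt\epsilon$ and hence $t\le C\epsilon^{-2}$. So $k_*$ is finite if $t_k\to\infty$. At $k_*$ we have $r^{-2}\le2\epsilon$ and $u/r\le C\epsilon$, so $|p-1|\le C\epsilon$. Part 1 gives $15t_{k_*}\ge r_{k_*}^4-1\ge c\epsilon^{-2}$. ∎

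**Proof of Theorem 4, items 1 and 2, in regime B.** Some index $j\le K_\star$ has $r_j^2\ge1/(2\epsilon)$. Indeed, if $k_1\le K_\star$ we take $j=k_1$. Otherwise we take $j=K_\star$ and use $1+\epsilon\le p<1+u/r\le1+2\epsilon^2r^2$.

Lemma C.1(1) now gives $3K_\star\ge1/(2\epsilon)-1$ and $15t_{K_\star}\ge1/(4\epsilon^2)-1$. The first bound is item 1. The second gives item 2, because a stable non-increasing schedule has $\eta_k\le\eta_0\le1/2$. ∎

**Proof of Theorem 5 in regime B.** Let $\gamma\le1$ and $k<K_\star$, and assume that all earlier steps are stable. We claim that $t_k\le Cr_k^4$.

For $k\le k_1$ this is Lemma C.1(3). For $k>k_1$ we first note that $r^2\ge1/(3\epsilon)$. Up to $k_*$ this is again Lemma C.1(3). After $k_*$ it follows from $(1+\epsilon)^2>p^2\ge1+1/s^2$. Hence
$$u=pr-s\le\epsilon r+1/r\le C\sqrt\epsilon,$$
and Lemma C.1(2) gives $t_k\le C\epsilon^{-2}\le Cr_k^4$. This proves the claim.

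By (5), $\eta_k\le C\sqrt\gamma\,r_k^2$. Since $p\le2$ and $|D|\le C$, the Hessian formulas give $\max\{\lambda_k,1-p_k\}\le C/r_k^2$. So step $k$ is stable for a small absolute $\gamma$, which closes the induction. Finally, $\gamma k(k+1)/2=t_k\le C\epsilon^{-2}$ for all $k<K_\star$, and so $K_\star\le C/\epsilon$. ∎

### C.2 Arbitrary non-increasing schedules

**Proof of Theorem 4, item 3.** We make no stability assumption. We prove by induction that for $1\le k\le(14\epsilon)^{-3/2}$,
$$\theta_k\le4k^{-1/3},\qquad u_k/r_k\le14\epsilon^2k^{2/3}\le\epsilon. \tag{9}$$
Assume (9) for $1\le j<k$. Then $\sum_{1\le j<k}\theta_j\le6k^{2/3}$. Since $u_0=0$,
$$\sum_{j<k}\frac{\theta_ju_j}{r_j}\le6\epsilon k^{2/3}\le\frac37 .$$
Any product of distinct factors $1-\theta_ju_j/r_j$ with $j<k$ therefore lies in $[1/2,1]$. Unrolling (7) gives
$$s_k\ge s_j/2\ge0\quad(j\le k),\qquad s_k\ge\frac12\sum_{j<k}\frac{\eta_j}{r_j^3}.$$
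In particular, $r_j\le2r_k$.

We use the sum in two ways. Its first term gives $\eta_k\le\eta_0\le2r_k$. The whole sum, with $\eta_j\ge\eta_k$, gives $\eta_k\le16r_k^4/k$. Multiplying the square of the first bound by the second yields $\eta_k^3\le64r_k^6/k$, which is the first part of (9). For the second part,
$$u_k=\epsilon^2\Big(\eta_0+\sum_{1\le j<k}\theta_jr_j\Big)\le2\epsilon^2r_k\,(1+6k^{2/3})\le14\epsilon^2k^{2/3}r_k .$$
This completes the induction. Hence $p_k<1+u_k/r_k\le1+\epsilon$ for all $k\le(14\epsilon)^{-3/2}$. ∎
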